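# Sharp Convergence Rates for Federated Hierarchical Ensemble Distillation via Drift Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHEAD performs ensemble distillation in hierarchical federated learning (FL) without reference data. Its existing guarantee charges $O(1/t)$ for data heterogeneity after $t$ rounds, and it needs bounded gradients, an accurate teacher, and a stopping rule that knows the optimum. In this work, we remove these three requirements and reduce the heterogeneity term to $O(1/t^2)$. For standard distillation losses and smooth models, we then determine this term on every instance, up to absolute constants and an $O(1/t^4)$ remainder. The result shows that, for generalized linear models, the right amount of distillation cancels the leading client drift between sectors. On a least-squares problem, FedHEAD has error $\Theta(1/t^4)$, whereas FedAvg and FedDF have error $\Omega(1/t^2)$. We also give a variant with the same communication cost whose heterogeneity term is $O(1/t^4)$ for generalized linear models on arbitrary client data.

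## 1. Introduction

Ensemble distillation is a popular alternative to the model averaging of FedAvg [11] when clients hold dissimilar data. FedDF [9] distills at the server on a reference dataset. Chowdhury, Liang, Tizghadam, and Albanese [3] introduced FedHEAD, in which a random leader in each network sector distills on its own data. Their main result [3, Theorem 2] bounds the excess loss after $t$ rounds by

$$\frac{\kappa}{(n_l+\bar n_s)t+\gamma_0}\left(\frac{2B_l+2B_s}{\mu}+\frac{\mu\gamma_0}{2}\Delta_1\right).\tag{1}$$

Here $n_l$ and $\bar n_s\le n_s$ count local and distillation steps, $\kappa$ is the condition number, and $\gamma_0=\max\{n_l,n_s,8\kappa\}$. The constants $B_l,B_s$ grow with the gradient noise, the data heterogeneity, the teacher error $\epsilon$, and a uniform gradient bound $G$.

However, this result leaves the benefit of distillation unresolved. Its stopping rule uses the unknown minimizer. A uniform gradient bound is incompatible with strong convexity on the whole space [12]. Furthermore, the advantage over FedAvg is inferred by comparing (1) with the upper bound of [8], while sharper analyses give FedAvg a heterogeneity term of order $t^{-2}$ [7, 14, 16, 20]. To establish an advantage, one has to go below $t^{-2}$. Related works are discussed in Appendix A.

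Our contributions are the following:

- We prove an $O(t^{-2})$ heterogeneity term for FedHEAD with a stopping rule that each leader can check. This uses only smoothness, strong convexity, and bounded variance of the local losses.

- Under additional regularity, we remove early stopping and prove matching upper and lower bounds on the $t^{-2}$ and $t^{-3}$ heterogeneity terms of every instance. For generalized linear models, the $t^{-2}$ term depends only on heterogeneity *within* sectors. This yields a polynomial separation from FedAvg and FedDF.

- We show that changing the teacher weights and the leader order removes both terms for generalized linear models, however the data are partitioned. All bounds extend to FedHEAD+, which adds server distillation.

## 2. Preliminaries

There are $M$ sectors with $K$ clients each, and $i\in m$ means that client $i$ belongs to sector $m$. Client $i$ has a weight $p_i>0$, with $\sum_ip_i=1$. Its loss $\mathcal L_i(w)$ is the average of $l(f(x;w),y)$ over its data, possibly plus a regularizer. Let $p_m=\sum_{i\in m}p_i$, $p_{\max}=\max_mp_m$, and $q_i=p_i/p_m$ for $i\in m$.

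The global loss $\mathcal L=\sum_ip_i\mathcal L_i$ has minimizer $w^*$. We study the excess loss of the global model $w^t$,

$$\mathcal E_t=\mathbb E[\mathcal L(w^t)]-\mathcal L(w^*).$$

The local losses are $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and their stochastic gradients have variance at most $\sigma^2$. The initial model $w^1$ is fixed, and $\Delta_1=\|w^1-w^*\|^2$. With $g_i=\nabla\mathcal L_i(w^*)$, define

$$\zeta^2=\sum_ip_i\|g_i\|^2,\qquad \bar\sigma^2=\frac{\sigma^2}{n_l}\sum_ip_i^2,\qquad W^2=\zeta^2+\frac{\sigma^2}{n_l}+L^2\Delta_1 .$$

Note that $\sum_ip_ig_i=0$. Smoothness gives $\zeta^2\le2L\Gamma_{\rm client}$, where $\Gamma_{\rm client}=\mathcal L(w^*)-\sum_ip_i\min\mathcal L_i$ is the heterogeneity measure in [3]. We write $\|u\|_A^2=u^\top Au$, and $\lesssim$ hides absolute constants.

## 3. Drift Cancellation by Sector Distillation

### 3.1. Description of FedHEAD and Its Learning Rates

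In round $t$, each sector $m$ independently draws a leader $i_m$, choosing client $i$ with probability $q_i$. The round has two phases [3].

**Local training phase.** Client $i$ takes $n_l$ stochastic gradient descent (SGD) steps from $w^t$ with learning rate $\eta_t$ and obtains $w_i$. Hierarchical averaging gives $z=\sum_ip_iw_i$.

**Sector distillation phase.** Leader $i_m$ starts from $z$ and takes up to $n_s$ SGD steps with learning rate $\tilde\eta_t$. It uses its own inputs, labeled by the teacher $\sum_{i\in m}q_if(x;w_i)$. Calling the result $z_m$, the server sets $w^{t+1}=\sum_mp_mz_m$.

Throughout, $T=t+\gamma$ with $\gamma=c_0\kappa^{3/2}$, where $c_0$ is a sufficiently large absolute constant. We choose

$$a_t=\frac{12}{\mu T},\qquad \eta_t=\frac{a_t}{n_l},\qquad\tilde\eta_t=\frac{\theta a_t}{n_s},\qquad\theta\in[0,1].\tag{2}$$

The parameter $\theta$ measures the amount of distillation, and $\theta=0$ is FedAvg. A special role is played by $\theta_*=(n_l-1)/(2n_l)$.

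**Definition 1 (Checkable stopping criterion)** *Let $\rho_m(u)=\sum_{i\in m}q_i\|u-w_i\|$. If the stochastic distillation gradient at the current student $u$ has norm greater than $L\rho_m(u)$, the leader stops and returns $u$.*

The leader already holds all models that appear in this test.

### 3.2. Convergence Analysis of FedHEAD

Our assumptions are stated in Appendix B.1. Assumptions 1–3 are the smoothness, strong convexity, and variance conditions that [3] places on the local losses.

**Theorem 2** *Suppose Assumptions 1–3 hold. Let the leaders stop according to Definition 1, or earlier for any reason. For arbitrary distillation losses and all $t\ge1$, FedHEAD satisfies*

$$\mathcal E_t\lesssim\frac{\kappa\bar\sigma^2}{\mu T}+\frac{\kappa^2W^2}{\mu T^2}.\tag{3}$$

Compared with (1), $G$ and $\epsilon$ have disappeared, and only the sampling noise remains at order $1/t$.

To see when distillation helps, we use the fact that the teacher is built from the local models. Assumption 4 says that the distillation gradient is small when student and teacher are close. It implies that Definition 1 is never triggered. Assumption 5 bounds Taylor remainders at $w^*$ with a constant $Q$, and bounds the fourth moment of the noise. Neither assumption asks the teacher to be accurate.

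Let $H_i=\nabla^2\mathcal L_i(w^*)$ and $H=\sum_ip_iH_i$. Let $F_i$ be the Hessian of client $i$'s distillation loss when student and teacher both equal $w^*$. Denote by $g_m,H_m,F_m$ the averages of $g_i,H_i,F_i$ over sector $m$ with weights $q_i$. We define the residual drift

$$d=\theta_*\sum_ip_iH_ig_i-\theta\sum_mp_mF_mg_m.\tag{4}$$

Our main result is the following.

**Theorem 3** *Suppose Assumptions 1–5 hold and every leader takes all $n_s$ steps. Then FedHEAD satisfies*

$$\mathcal E_t\lesssim\mathcal H_t+\mathcal Z_t\quad(t\ge1),\qquad\quad\mathcal H_t\lesssim\mathcal E_t+\mathcal Z_t\quad(t\ge\gamma),\tag{5}$$

*where*

$$\mathcal H_t=\frac{B_2}{\mu^2T^2}+\frac{B_3}{\mu^3T^3},\qquad
\mathcal Z_t=(1+\log\kappa)\left(\frac{\bar\sigma^2}{\mu T}+\frac{V}{\mu^3T^3}\right)+\frac{Q^2\bar\sigma^4}{\mu^5T^2}+\frac{B_4}{T^4},$$

$$B_2=\|d\|_{H^{-1}}^2,\qquad B_3=\theta^2\sum_mp_m^2\sum_{i\in m}q_i\|(F_i-F_m)g_m\|^2,$$

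$$B_4=\frac{\kappa^5W^2}{\mu}+\frac{\kappa^4Q^2W^4}{\mu^5},\qquad V=\frac{p_{\max}\tilde\sigma^2W^2}{n_s},$$

*and $\tilde\sigma\le L$ is the distillation noise level in Assumption 4.*

Apart from $B_4/T^4$, every term of $\mathcal Z_t$ is sampling noise. These terms vanish with exact gradients, and they tend to zero as $n_l,n_s$ grow, which costs no communication. The factor $\kappa$ on the leading noise term of (1) has become $1+\log\kappa$.

With exact gradients, the error is therefore $\Theta(t^{-2})$ if $B_2>0$, it is $\Theta(t^{-3})$ if $B_2=0<B_3$, and it is $O(t^{-4})$ otherwise. The term $B_3$ is the cost of choosing leaders at random.

We say that the *curvatures match* if $H_i-F_i$ does not depend on $i$. This holds for generalized linear models with canonical link, such as least squares and regularized softmax regression (Appendix B.1). Define the within-sector quantities

$$\zeta_{\rm in}^2=\sum_m\sum_{i\in m}p_i\|g_i-g_m\|^2,\qquad\tau_{\rm in}=\max_m\max_{i\in m}\|H_i-H_m\|.$$

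**Corollary 4** *If the curvatures match, then*

$$d=\theta_*\sum_m\sum_{i\in m}p_i(H_i-H_m)(g_i-g_m)+(\theta_*-\theta)\sum_mp_mH_mg_m.\tag{6}$$

*In particular, for $\theta=\theta_*$,*

$$B_2\le\tfrac14\min\{L,\tau_{\rm in}^2/\mu\}\,\zeta_{\rm in}^2,\qquad B_3\le\tfrac14p_{\max}\tau_{\rm in}^2\zeta^2.$$

The $t^{-2}$ heterogeneity terms known for FedAvg have the same two forms, but with network-wide dissimilarities [7, 14]. If the clients in each sector have the same empirical input distribution, then $\tau_{\rm in}=0$ for a generalized linear model. In that case $\mathcal H_t=0$, whatever the labels and however much the sectors differ.

Equation (6) also says how long to distill. With equal learning rates in the two phases, $\theta=\theta_*$ means $(n_l-1)/2$ distillation steps. Taking $n_l$ steps overshoots and reverses the between-sector drift.

Next, we compare FedHEAD against lower bounds for the baselines.

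**Theorem 5** *Let $M=2$, $K\ge1$, and $n_l,n_s\ge2$. For all $\mu,\zeta>0$, there is a least-squares problem with $\kappa=3$ and exact gradients, together with an initial model, such that:*

*(a) FedAvg, and FedDF with any reference dataset, have $\mathcal E_t\ge\zeta^2/(400\mu t^2)$ for every $t$ and every sequence of per-round learning rates in $[0,1/L]$.*

*(b) FedHEAD with $\theta=\theta_*$ has $\mathcal E_t\lesssim\zeta^2/(\mu t^4)$, and $t^4\mathcal E_t$ has a positive limit.*

Thus, FedHEAD reaches error $\varepsilon$ in $\Theta(\varepsilon^{-1/4})$ rounds, while both baselines need $\Omega(\varepsilon^{-1/2})$. The gap persists after charging FedHEAD for its two server exchanges per round. Part (b) also shows that the exponent of the remainder in Theorem 3 cannot be improved.

### 3.3. Extension to Rotating Leaders and FedHEAD+

The drift within a sector survives because the teacher averages over that sector. We therefore define FedHEAD-R by two changes, neither of which adds communication:

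1. The teacher puts all its weight on the leader's own local model.
2. The leader in round $t$ maximizes $tq_i-c_i(t-1)$ over its sector, where $c_i(t)$ counts the rounds up to $t$ that client $i$ has led.

**Theorem 6** *Suppose Assumptions 1–5 hold and the curvatures match. Run FedHEAD-R without early stopping, with $\theta=\theta_*$ and $\gamma=c_0\kappa^2$. Then $\mathcal E_t\lesssim\mathcal Z_t$ for all $t\ge1$, where now $\zeta=\max_i\|g_i\|$ in the definition of $W$, and*

$$B_4=\frac{(\kappa^7+K^2\kappa^4)W^2}{\mu}+\frac{\kappa^4Q^2W^4}{\mu^5},\qquad V=p_{\max}\left(\frac{\tilde\sigma^2W^2}{n_s}+\frac{L^2\sigma^2}{n_l}\right).$$

*In particular, with exact gradients, $\mathcal E_t=O(t^{-4})$ for every partition of the data.*

**Remark 7** *FedHEAD+ [3] further distills the ensemble of the $z_m$ into their average at the server. Suppose the server's learning rates in round $t$ sum to at most $a_t$, and it applies Definition 1 with $\rho(u)=\sum_mp_m\|u-z_m\|$. Then Theorems 2, 3, and 6 remain valid for any reference dataset.*

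The proofs rest on one observation. Local training moves client $i$ by about $-a_tg_i$, and curvature turns these moves into an average bias of $\theta_*a_t^2\sum_ip_iH_ig_i$. Distillation pulls the student along the teacher's move, again weighted by curvature, and so creates a bias of the opposite sign. Details are in Appendices B–D.

## 4. Conclusion

We have characterized the effect of heterogeneity on FedHEAD without bounded gradients, teacher accuracy, or knowledge of the optimum. When curvatures match, sector distillation cancels the leading drift between sectors, and FedHEAD-R cancels the leading drift within them as well.

The sharp rates need Assumptions 4 and 5, which are not made in [3]. Our bounds start to decay only after about $\gamma$ rounds, and we have not optimized $c_0$ or the powers of $\kappa$ in $B_4$. The separation is from FedAvg and FedDF with plain averaging and a learning rate fixed within each round. We claim no advantage over methods that exchange gradients or control variates.

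# Supplementary Material

## Appendix A. Related Works

**Convergence of FL with distillation.** FedHEAD and FedHEAD+ are due to [3], and we know of no later analysis of them. Federated distillation for kernel regression is studied in [1, 13]. For linear models, the authors of [17] observed that a distillation gradient is a difference of two ordinary gradients, and used this to study variance reduction. Their identity is the reason that curvatures match.

**Client drift in FedAvg.** For strongly convex losses, a heterogeneity term $L\zeta^2/(\mu^2t^2)$ is known up to logarithms [7], with a lower bound for constant learning rates in [20]. Thus, the order in Theorem 5(a) is not new. Hessian similarity improves the coefficient [14, 16], and [15] treats general convex losses.

The closest analysis to ours is [10], which identifies the first-order bias of constant-step FedAvg. This corresponds to (4) with $\theta=0$. That work removes the bias by extrapolating between two runs with different learning rates. We show that distillation gives a cancellation of the same order within a single run, and we quantify what the hierarchy and the random leaders leave uncancelled.

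**Drift correction and hierarchical FL.** The split of heterogeneity into within-group and between-group parts appears in [19], where frequent group averaging reduces the former. Sector distillation acts on the latter. Control variates [5, 6] remove drift by modifying the local updates, and they can converge geometrically with exact gradients. In the algorithms studied here, local training is plain SGD.

## Appendix B. Proof of Theorem 2

### B.1. Assumptions on the Local and Distillation Losses

**Assumption 1 (Smoothness)** *Each $\nabla\mathcal L_i$ is $L$-Lipschitz.*

**Assumption 2 (Strong convexity)** *Each $\mathcal L_i$ is $\mu$-strongly convex.*

**Assumption 3 (Bounded variance)** *Every SGD step uses a fresh independent sample $\xi$. At every point, the error $\nu$ of a local stochastic gradient has $\mathbb E\nu=0$ and $\mathbb E\|\nu\|^2\le\sigma^2$.*

**Assumption 4 (Self-consistent distillation)** *For a teacher $\sum_j\hat q_jf(x;v_j)$ with probability weights $\hat q$, the stochastic distillation gradient of client $i$ at $u$ is $\sum_j\hat q_j\psi_i(u,v_j,\xi)$, where $\|\psi_i(u,v,\xi)\|\le L\|u-v\|$.*

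We write $\psi_i(u,v)=\mathbb E\psi_i(u,v,\xi)$ and choose $\tilde\sigma\in[0,L]$ such that $\mathbb E\|\psi_i(u,v,\xi)-\psi_i(u,v)\|^2\le\tilde\sigma^2\|u-v\|^2$.

**Assumption 5 (Second-order regularity)** *We have $\mathbb E\|\nu\|^4\le\sigma^4$, and for all $i,u,v$,*

$$\|\nabla\mathcal L_i(u)-g_i-H_i(u-w^*)\|\le Q\|u-w^*\|^2,$$

$$\|\psi_i(u,v)-F_i(u-v)\|\le Q\left(\|u-w^*\|^2+\|v-w^*\|^2\right).$$

These assumptions imply $\mu I\preceq H_i\preceq LI$ and $\|F_i\|\le L$.

For squared error, cross-entropy, and KL divergence, take $\psi_i(u,v,\xi)=\nabla_ul(f(x_\xi;u),f(x_\xi;v))$. The gradient is affine in the target and vanishes at $u=v$. Hence, Assumption 4 holds whenever these sample gradients are $L$-Lipschitz in $u$.

Since $\psi_i(v,v)=0$, the partial Jacobians of $\psi_i$ at $(w^*,w^*)$ are $F_i$ and $-F_i$. If $\nabla\mathcal L_i$ and $\psi_i$ are twice continuously differentiable near the optimum, Taylor's theorem gives the two remainder bounds there. They extend to the whole space with a finite $Q$, because their left sides grow at most linearly.

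A generalized linear model with canonical link predicts $\nabla\Phi(Xw)$ from a feature matrix $X$ and has loss $\Phi(Xw)-\langle y,Xw\rangle$. Then

$$\psi_i(u,v,\xi)=X_\xi^\top\big(\nabla\Phi(X_\xi u)-\nabla\Phi(X_\xi v)\big).$$

Suppose a common regularizer is used in local training and omitted in distillation. Then $H_i-F_i$ is its Hessian at $w^*$, so the curvatures match. In particular, $\ell_2$-regularized softmax regression on finite datasets satisfies all five assumptions.

### B.2. Notation and Auxiliary Lemmas

We treat both algorithms together. Let $\hat q_i$ be the teacher weights in the current round, let $\hat p_i=p_m\hat q_i$, and define $\rho_m$ with the weights $\hat q_i$.

- For FedHEAD, $\hat p=p$, and we set $\chi=1$.
- For FedHEAD-R, we set $\chi=\kappa$ and use the constants of Theorem 6.

In both cases $\gamma=c_0\sqrt{\chi\kappa^3}$, so

$$a_tL\sqrt{\chi\kappa}\le12/c_0,\qquad\chi a_t^2L^3\le144\mu/c_0^2.\tag{7}$$

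Fix a round and write $a=a_t$, $\eta=\eta_t$, $\tilde\eta=\tilde\eta_t$, $n=n_l$, $w=w^t$, and $e=e^t=w-w^*$. Let $\mathbb E_t$ condition on all earlier rounds *and on the current leaders*. For $r\in\{2,4\}$, let $\|X\|_r=(\mathbb E_t\|X\|^r)^{1/r}$. The case $r=4$ is used only under Assumption 5.

If $Y$ has conditional mean zero given $X$, then

$$\|X+Y\|_r^2\le\|X\|_r^2+4\|Y\|_r^2.\tag{8}$$

For $r=2$, this is orthogonality. For $r=4$, take expectations in

$$\|X+Y\|^4\le\|X\|^4+4\|X\|^2\langle X,Y\rangle+8\|X\|^2\|Y\|^2+3\|Y\|^4.$$

Let $D=\langle\nabla\mathcal L(w),e\rangle\ge\mu\|e\|^2$ and

$$U=\frac{\sigma}{\sqrt n}+\max_{\pi\in\{p,\hat p\}}\Big(\sum_i\pi_i\|\nabla\mathcal L_i(w)\|^2\Big)^{1/2}.$$

Then

$$U\le2W+\min\Big\{L\|e\|,\ \sqrt{\chi LD},\ \sqrt{2\chi L(\mathcal L(w)-\mathcal L(w^*))}\Big\}.\tag{9}$$

Indeed, $\sum_i\pi_i\|g_i\|^2\le\zeta^2$ and $\|\nabla\mathcal L_i(w)-g_i\|\le L\|e\|$ give the first bound. When $\chi=\kappa$, strong convexity gives the other two. When $\chi=1$, they follow by averaging the standard inequality

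$$\|\nabla\mathcal L_i(w)-g_i\|^2\le L\min\big\{\langle\nabla\mathcal L_i(w)-g_i,e\rangle,\ 2(\mathcal L_i(w)-\mathcal L_i(w^*)-\langle g_i,e\rangle)\big\}.$$

We use the following form of Chung's lemma [4].

**Lemma 8** *Let $u_t,A_j\ge0$ and $u_{t+1}\le(1-6/T)u_t+\sum_{j=1}^4A_jT^{-j-1}$. Then*

$$u_t\le\sum_{j=1}^4A_jT^{-j}+u_1\Big(\frac{1+\gamma}{T}\Big)^4.$$

**Proof** Use induction and $(1-5/T)T^{-j}\le(T+1)^{-j}$ for $j\le4$. ■

Let $w_{i,j}$ and $z_{m,j}$ be the local and distillation iterates after $j$ steps. Let $\nu_{i,j}$ be the local gradient errors, and put $\delta_i=2a(\|\nabla\mathcal L_i(w)\|+2\sigma/\sqrt n)$. Note that $\sum_i\pi_i\delta_i^2\le16a^2U^2$ for $\pi\in\{p,\hat p\}$.

**Lemma 9** *For all $j$, we have $\|w_{i,j}-w\|_r\le\delta_i$ and*

$$\rho_m(z_{m,j})\le2\rho_m(z),\qquad\|z_{m,j}-z\|\le2aL\rho_m(z),\qquad\sum_mp_m\|\rho_m(z)\|_r^2\le64a^2U^2.$$

*Moreover,*

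$$w^{t+1}=w-a(\nabla\mathcal L(w)+\bar\nu+b),\tag{10}$$

*where $\mathbb E_t\bar\nu=0$, $\|\bar\nu\|_r\le2\bar\sigma$, and $\|b\|_r\le20aLU$.*

**Proof** *Local training phase.* By smoothness and (8),

$$\|w_{i,j}-w\|_r\le a\|\nabla\mathcal L_i(w)\|+2a\sigma/\sqrt n+aL\max_k\|w_{i,k}-w\|_r.$$

Since $aL\le1/2$, the first claim follows. Hence, $\|z-w\|_r\le4aU$ and $\|\rho_m(z)\|_r\le4aU+\sum_{i\in m}\hat q_i\delta_i$. The inequalities of Minkowski and Jensen give the bound $64a^2U^2$.

*Sector distillation phase.* Each step taken has length at most $\tilde\eta L\rho_m(z_{m,j})$, and $\rho_m$ is 1-Lipschitz. Therefore, $\rho_m(z_{m,j})\le(1+\tilde\eta L)^j\rho_m(z)\le2\rho_m(z)$. Summing the step lengths bounds $\|z_{m,j}-z\|$. These bounds hold on every sample path, whenever the leader stops.

Finally, let $\bar\nu=\frac1n\sum_{i,j}p_i\nu_{i,j}$, which is bounded by (8). The local gradient changes contribute at most $L\sum_ip_i\delta_i\le4aLU$ to $\|b\|_r$. Distillation contributes at most $2L\cdot8aU$. ■

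### B.3. Proof of Theorem 2

Here $\chi=1$. Apply smoothness to (10). Using $aL\le1/6$ and $|\langle u,b\rangle|\le\|u\|^2/4+\|b\|^2$, we obtain

$$\mathbb E_t\mathcal L(w^{t+1})\le\mathcal L(w)-\frac a2\|\nabla\mathcal L(w)\|^2+\frac{5a}4\|b\|_2^2+6La^2\bar\sigma^2.$$

Strong convexity gives $\|\nabla\mathcal L(w)\|^2\ge2\mu(\mathcal L(w)-\mathcal L(w^*))$. By (9),

$$\|b\|_2^2\le400a^2L^2\big(8W^2+4L(\mathcal L(w)-\mathcal L(w^*))\big).$$

For large $c_0$, (7) gives $2000a^2L^3\le\mu/2$. Since $\mu a/2=6/T$,

$$\mathcal E_{t+1}\le(1-6/T)\mathcal E_t+6La^2\bar\sigma^2+4000a^3L^2W^2.$$

Lemma 8 now yields (3), because $\gamma^2\mathcal E_1\le\gamma^2W^2/(2L)\lesssim\kappa^2W^2/\mu$. ■

## Appendix C. Proof of Theorem 3, Corollary 4, and Theorem 5

### C.1. Second-Order Expansion of One Round

Assumptions 1–5 are in force, and we continue to treat both algorithms. As in [2], we linearize at $w^*$ and control the remainder by a fourth moment.

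**Lemma 10** *Let $u_t=(\mathbb E\|e^t\|^4)^{1/2}$. Then*

$$u_t\lesssim\frac{\bar\sigma^2}{\mu^2T}+\frac{\kappa^2W^2}{\mu^2T^2},\qquad Q^2u_t^2\lesssim\mu\mathcal Z_t,\qquad\mathbb EU^2\lesssim W^2+\frac{\kappa^2\bar\sigma^2}{T}.$$

**Proof** Put $A=\|e-a\nabla\mathcal L(w)\|$, $\alpha=4a\bar\sigma$, and $\beta=20a^2LU$. By (8) and (10),

$$\|e^{t+1}\|_4^2\le\big(\sqrt{A^2+\alpha^2}+\beta\big)^2\le(A+2\beta)^2+2\alpha^2.$$

Suppose $e\ne0$. From $\|\nabla\mathcal L(w)\|^2\le LD$, we get $A\le\|e\|-a(1-aL/2)D/\|e\|$. Also, $\sqrt{\chi LD}\le\sqrt{\chi\kappa}\,D/\|e\|$. For large $c_0$, (9) and (7) therefore give

$$\begin{aligned}A+2\beta&\le\|e\|-a\Big(1-\frac{aL}2-40aL\sqrt{\chi\kappa}\Big)\frac D{\|e\|}+80a^2LW\\&\le(1-\mu a/2)\|e\|+80a^2LW.\end{aligned}$$

The last bound also holds for $e=0$. By convexity of the square, for an absolute constant $C$,

$$\|e^{t+1}\|_4^2\le(1-6/T)\|e\|^2+C(a^2\bar\sigma^2+a^3L^2W^2/\mu).$$

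Taking the root mean square of both sides gives the same recursion for $u_t$. Lemma 8 and $\gamma^2\Delta_1\lesssim\kappa^2W^2/\mu^2$ prove the first claim, and the second follows from it.

For the third claim, use (9). If $\chi=1$, then $\mathbb EU^2\lesssim W^2+L\mathcal E_t$, and we apply Theorem 2 with $T^2\ge\kappa^3$. If $\chi=\kappa$, then $\mathbb EU^2\lesssim W^2+L^2u_t$, and we use $T^2\ge\kappa^4$. ■

**Lemma 11** *Let $\hat g_m=\sum_{i\in m}\hat q_ig_i$ and $d_t=\theta_*\sum_ip_iH_ig_i-\theta\sum_mp_mF_{i_m}\hat g_m$. Then*

$$e^{t+1}=(I-aH)e^t+a^2d_t+N_t+aR_t,\tag{11}$$

*where $\mathbb E_tN_t=0$ and*

$$\mathbb E\|N_t\|^2\lesssim a^2\bar\sigma^2+a^4V,\qquad\mathbb E\|R_t\|^2\le C_1\chi a^2L^3\,\mathbb E\|e^t\|_H^2+C_2\mu\mathcal Z_t.$$

*The constants $C_1,C_2$ are absolute, and $C_1$ does not depend on $c_0$.*

**Proof** *Local training phase.* Write $\nabla\mathcal L_i(w_{i,j})=g_i+H_i(w_{i,j}-w^*)+\varepsilon_{i,j}$ and unroll the updates. This gives

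$$w_i-w=-P_i(g_i+H_ie)+\nu_i+\varepsilon_i,\qquad P_i=\eta\sum_{j<n}(I-\eta H_i)^j,$$

where $\nu_i=-\eta\sum_{j<n}(I-\eta H_i)^{n-1-j}\nu_{i,j}$, and $\varepsilon_i$ is the same sum formed from the $\varepsilon_{i,j}$. On $[0,1]$ we have $0\le(1-x)^j-1+jx\le j^2x^2/2$. Since $\eta^2\sum_{j<n}j=\theta_*a^2$, it follows that

$$\|P_i-aI\|\le a^2L,\qquad\|P_i-aI+\theta_*a^2H_i\|\le a^3L^2.\tag{12}$$

*Sector distillation phase.* Let $\hat w_m=\sum_{i\in m}\hat q_iw_i$. The stochastic gradient in step $j$ equals

$$F_{i_m}(z_{m,j}-\hat w_m)+\tilde\nu_{m,j}+\tilde\varepsilon_{m,j}.$$

Here $\tilde\nu_{m,j}$ is a martingale difference with conditional variance at most $\tilde\sigma^2\rho_m(z_{m,j})^2$, and

$$\|\tilde\varepsilon_{m,j}\|\le Q\Big(\|z_{m,j}-w^*\|^2+\sum_{i\in m}\hat q_i\|w_i-w^*\|^2\Big).$$

Unrolling gives

$$z_m=z+J_m(\hat w_m-z)+\tilde\nu_m+\tilde\varepsilon_m,\qquad J_m=I-(I-\tilde\eta F_{i_m})^{n_s}.$$

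The terms $\tilde\nu_m$ and $\tilde\varepsilon_m$ are sums of the stepwise terms with coefficients $-\tilde\eta(I-\tilde\eta F_{i_m})^{n_s-1-j}$, each of norm at most $2a/n_s$. By the binomial expansion,

$$\|J_m\|\le2aL,\qquad\|J_m-\theta aF_{i_m}\|\le a^2L^2.\tag{13}$$

*Aggregation.* Let $\bar J=\sum_mp_mJ_m$, and let $\Lambda_i=p_i(I-\bar J)+\hat p_iJ_m$ for $i\in m$. These matrices are fixed once the leaders are known, and $\|\Lambda_i-p_iI\|\le2aL(p_i+\hat p_i)$. We have

$$w^{t+1}-w=\sum_i\Lambda_i(w_i-w)+\sum_mp_m(\tilde\nu_m+\tilde\varepsilon_m).$$

Since $\sum_ip_ig_i=0$, we get $\sum_i(\Lambda_i-p_iI)g_i=\sum_mp_mJ_m\hat g_m$. Hence, (12) and (13) yield

$$-\sum_i\Lambda_iP_ig_i=-\sum_ip_iP_ig_i-a\sum_mp_mJ_m\hat g_m+O(a^3L^2\zeta)=a^2d_t+O(a^3L^2\zeta).$$

Next, $\sum_i\pi_i\|H_ie\|^2\le\chi L\|e\|_H^2$ for $\pi\in\{p,\hat p\}$. This follows from $H_i^2\preceq LH_i$ when $\pi=p$, and from $H_i^2\preceq\kappa LH$ otherwise. Thus,

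$$-\sum_i\Lambda_iP_iH_ie=-aHe+O\big(a^2L\sqrt{\chi L}\,\|e\|_H\big).$$

The constants in these $O(\cdot)$ terms are absolute and independent of $c_0$.

*Noise.* Set $N_t=\sum_i\Lambda_i\nu_i+\sum_mp_m\tilde\nu_m$. Orthogonality of martingale differences and Lemma 9 give

$$\mathbb E_t\|N_t\|^2\lesssim\frac{a^2\sigma^2}{n}\sum_i\|\Lambda_i\|^2+\frac{a^4p_{\max}\tilde\sigma^2U^2}{n_s}.$$

For FedHEAD, $\|\Lambda_i\|\lesssim p_i$. For FedHEAD-R, $\sum_i\|\Lambda_i\|^2\lesssim\sum_ip_i^2+a^2L^2p_{\max}$. The bound on $N_t$ follows from Lemma 10 and $a^2\tilde\sigma^2\kappa^2/T\lesssim1$.

*Taylor remainders.* By Lemma 9, $\|w_{i,j}-w^*\|_4\le\|e\|+\delta_i$ and $\|z_{m,j}-w^*\|_4\le\|e\|+4aU+\|\rho_m(z)\|_4$. Consequently, using (9),

$$\Big\|\sum_i\Lambda_i\varepsilon_i+\sum_mp_m\tilde\varepsilon_m\Big\|_2\lesssim aQ(\|e\|^2+a^2U^2)\lesssim aQ(\|e\|^2+a^2W^2).$$

Let $aR_t$ collect this term and the two $O(\cdot)$ terms above. Its bound follows because $a^4L^4\zeta^2+Q^2(u_t^2+a^4W^4)\lesssim\mu\mathcal Z_t$. ■

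The next lemma reduces the problem to the linear recursion

$$x^1=0,\qquad x^{t+1}=(I-a_tH)x^t+a_t^2d_t.\tag{14}$$

**Lemma 12** *Let $X_t=\mathbb E\|x^t\|_H^2$. If $\chi\kappa^3X_t/T^2\lesssim\mathcal Z_t$ for all $t$, then $\mathcal E_t\lesssim X_t+\mathcal Z_t$ and $X_t\lesssim\mathcal E_t+\mathcal Z_t$.*

**Proof** Write $e^t=x^t+v^t+y^t$, where $v^1=0$, $y^1=e^1$, and

$$v^{t+1}=(I-a_tH)v^t+N_t,\qquad y^{t+1}=(I-a_tH)y^t+a_tR_t.$$

*Bound on $v^t$.* For $s<t$, let $\Pi_s=\prod_{s<k<t}(I-a_kH)$ and $A_s=\sum_{s<k<t}a_k$. Then

$$\|H\Pi_s^2\|\le\max_{h\in[\mu,L]}h\exp(-2hA_s)\le\frac{L\exp(-\mu A_s)}{1+LA_s}.$$

Since $\mu A_s\ge12\log(T/(s+1+\gamma))$, we also have $a_s\le2a_t\exp(\mu A_s/12)$. The $N_s$ are martingale differences, so

$$\mathbb E\|v^t\|_H^2\lesssim(a_t\bar\sigma^2+a_t^3V)\sum_{s<t}a_s\frac{L\exp(-\mu A_s/2)}{1+LA_s}.$$

The intervals $[A_s,A_s+a_s)$ are disjoint and have length at most $1/L$. The sum is therefore at most a constant times

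$$\int_0^\infty\frac{L\exp(-\mu A/2)}{1+LA}\,dA\lesssim1+\log\kappa.$$

Hence, $\mathbb E\|v^t\|_H^2\lesssim\mathcal Z_t$.

*Bound on $y^t$.* For $aL\le1$ and any vectors $y,R$,

$$\begin{aligned}\|(I-aH)y+aR\|_H^2&\le\|y\|_H^2-2a\langle Hy,Hy-R\rangle+a\|Hy-R\|^2\\&\le(1-\mu a)\|y\|_H^2+a\|R\|^2.\end{aligned}\tag{15}$$

Insert Lemma 11 and $\|e^t\|_H^2\le3(\|x^t\|_H^2+\|v^t\|_H^2+\|y^t\|_H^2)$. By (7), we can choose $c_0$ so that $3C_1\chi a^2L^3\le\mu/2$. The hypothesis on $X_t$ and the bound on $v^t$ then give

$$\mathbb E\|y^{t+1}\|_H^2\le(1-6/T)\,\mathbb E\|y^t\|_H^2+C\mathcal Z_t/T.$$

Now $\mathcal Z_t$ is a nonnegative combination of $T^{-1},\dots,T^{-4}$, and $\gamma^4\|e^1\|_H^2\lesssim\chi^2\kappa^5W^2/\mu\le B_4$. Lemma 8 gives $\mathbb E\|y^t\|_H^2\lesssim\mathcal Z_t$.

*Excess loss.* Integrating the first remainder bound of Assumption 5 gives

$$\Big|\mathcal L(w)-\mathcal L(w^*)-\tfrac12\|e\|_H^2\Big|\le\frac Q3\|e\|^3\le\frac14\|e\|_H^2+\frac{Q^2}{9\mu}\|e\|^4.$$

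By Lemma 10, the last term has expectation $\lesssim\mathcal Z_t$. Since $\mathbb E\|e^t-x^t\|_H^2\lesssim\mathcal Z_t$, both claims follow. ■

### C.2. Proof of Theorem 3

For FedHEAD, the vectors $d_t$ are i.i.d. with mean $d$. Independence across sectors gives $\mathbb E\|d_t-d\|^2=B_3$.

First consider the scalar recursion $f_1=0$, $f_{t+1}=(1-\alpha_t)f_t+\alpha_ta_t^j$, with $j\in\{1,3\}$ and $12/T\le\alpha_t\le1$. Induction gives $f_t\le2a_t^j$, because $(2-\alpha_t)a_t^j\le2(1-6/T)a_t^j\le2a_{t+1}^j$. Since $a_t$ decreases, for $t\ge\gamma$ we also have

$$f_t\ge a_t^j\Big(1-\prod_{s<t}(1-\alpha_s)\Big)\ge a_t^j\Big(1-\Big(\frac{1+\gamma}T\Big)^{12}\Big)\ge\frac{a_t^j}2.$$

Take a unit eigenvector $\phi$ of $H$ with eigenvalue $h$, and let $\pi_s=\prod_{s<k<t}(1-a_kh)$. By (14), its contribution to $X_t$ is

$$\frac{\langle\phi,d\rangle^2}{h}\Big(h\sum_{s<t}a_s^2\pi_s\Big)^2+\operatorname{Var}\langle\phi,d_1\rangle\Big(h\sum_{s<t}a_s^4\pi_s^2\Big).$$

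The first bracket equals $f_t$ for $j=1$ and $\alpha_s=a_sh$. The second lies in $[f_t/2,f_t]$ for $j=3$ and $\alpha_s=1-(1-a_sh)^2$. Summing over an orthonormal eigenbasis gives $X_t\lesssim\mathcal H_t$ for all $t$, and $\mathcal H_t\lesssim X_t$ for $t\ge\gamma$.

Finally, $B_2\lesssim L^2\zeta^2/\mu$ and $B_3\le L^2\zeta^2$. Hence, $\kappa^3X_t/T^2\lesssim\kappa^5\zeta^2/(\mu T^4)\le\mathcal Z_t$, and Lemma 12 proves (5). ■

### C.3. Proof of Corollary 4

Since $H_m-F_m$ is the same for all $m$ and $\sum_mp_mg_m=0$, we may replace $F_m$ by $H_m$ in (4). Moreover,

$$\begin{aligned}\sum_ip_iH_ig_i-\sum_mp_mH_mg_m&=\sum_m\sum_{i\in m}p_iH_i(g_i-g_m)\\&=\sum_m\sum_{i\in m}p_i(H_i-H_m)(g_i-g_m).\end{aligned}$$

This proves (6). The last expression has Euclidean norm at most $\tau_{\rm in}\zeta_{\rm in}$. By the Cauchy–Schwarz inequality, the inner product of the middle expression with any $u$ is at most $\|u\|_H\sqrt L\,\zeta_{\rm in}$. With $\theta_*\le1/2$, these two facts bound $B_2$. The bound on $B_3$ follows from $F_i-F_m=H_i-H_m$ and $\sum_mp_m\|g_m\|^2\le\zeta^2$. ■

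### C.4. Proof of Theorem 5

Use the scalar model $f(x;w)=xw$, the loss $\frac12(f-y)^2$, and equal client weights. Let

$$(h_1,g_1)=(\mu,-\zeta),\qquad(h_2,g_2)=(3\mu,\zeta).$$

Every client in sector $m$ holds the single sample $(\sqrt{h_m},-g_m/\sqrt{h_m})$. Its loss is $h_mw^2/2+g_mw$ plus a constant. Thus, $L=3\mu$, $w^*=0$, and the excess loss is $\mu w^2$. Start from $w^1=\zeta/\mu$.

**FedAvg and FedDF.** Consider a round with learning rate $\eta\le1/L$. Put $s=1-\eta\mu\ge2/3$, $s'=1-3\eta\mu\in[0,s^2]$, and $u=1-s^n$. FedAvg gives

$$w^{t+1}=(1-\alpha)w^t+\frac{\zeta\beta}{2\mu},\qquad\alpha=\frac{u+1-(s')^n}2,\qquad\beta=u-\frac{1-(s')^n}3.$$

Since $n\ge2$ implies $1-s^{n-1}\ge u/2$,

$$\beta=\eta\mu\sum_{j<n}\big(s^j-(s')^j\big)\ge\eta\mu\sum_{j<n}(s^j-s^{2j})=u\,\frac{s(1-s^{n-1})}{1+s}\ge\frac{u^2}5.$$

Also, $\beta\ge0$ implies $\alpha\le2u$. With $c=\zeta/(40\mu)$, we obtain $w^{t+1}\ge(1-\alpha)w^t+c\alpha^2$, where $\alpha\in[0,1]$. If $w^t\ge2c/t$, minimizing over $\alpha$ gives

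$$w^{t+1}\ge\frac{2c}t-\frac c{t^2}\ge\frac{2c}{t+1}.$$

Induction proves (a) for FedAvg. For a linear model, the averaged model and the full ensemble make identical predictions. FedDF's distillation gradient is therefore zero, and its iterates equal those of FedAvg.

**FedHEAD.** Here $\sigma=\tilde\sigma=Q=\tau_{\rm in}=0$ and $W^2=10\zeta^2$. Theorem 3 and Corollary 4 give the upper bound in (b), so $w^t=O(T^{-2})$.

In the rest of this proof, $O(\cdot)$ may depend on the instance, and $\langle\cdot\rangle$ averages over the two sectors. The formulas in the proof of Lemma 11 give the exact recursion

$$w^{t+1}=w^t-\big\langle(1+J-\langle J\rangle)P(g+hw^t)\big\rangle.$$

With $\omega=\binom n3/n^3\le\frac23\theta_*^2$, we have

$$P=a-\theta_*a^2h+\omega a^3h^2+O(a^4),\qquad J=\theta_*ah-\frac{n_s-1}{2n_s}\theta_*^2a^2h^2+O(a^3).$$

Using $\langle g\rangle=0$, $\langle h^2g\rangle=4\mu^2\zeta$, and $\langle(h-\langle h\rangle)hg\rangle=2\mu^2\zeta$, we find

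$$w^{t+1}=\big(1-2\mu a+O(a^2)\big)w^t+\Big[\Big(4-\frac2{n_s}\Big)\theta_*^2-4\omega\Big]\mu^2\zeta a^3+O(a^4).$$

The square bracket is at least $\theta_*^2/3>0$. Hence, $w^{t+1}=(1-24/T)w^t+c'T^{-3}+O(T^{-4})$ for some $c'>0$. The difference $y_t=w^t-c'/(22T^2)$ satisfies $y_{t+1}=(1-24/T)y_t+O(T^{-4})$. Lemma 8 gives $|y_t|=O(T^{-3})$, so $t^4\mathcal E_t\to\mu(c'/22)^2>0$. ■

## Appendix D. Proof of Theorem 6 and Remark 7

### D.1. Proof of Theorem 6

The leader order is a greedy rule for the chairman assignment problem [18], and we need only an elementary bound for it. Let $\lambda_i(t)=tq_i-c_i(t)$. Within a sector, the scores $\lambda_i(t-1)+q_i$ sum to one, so the chosen leader has a positive score. By induction, $\lambda_i(t)>-1$ for all $i$. Since $\sum_{i\in m}\lambda_i(t)=0$, we get $\sum_{i\in m}|\lambda_i(t)|\le2K$.

Matching curvatures give $\sum_ip_iH_ig_i=\sum_ip_iF_ig_i$, and now $\hat g_m=g_{i_m}$. Therefore,

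$$Y_t:=\sum_{s<t}d_s=\theta_*\sum_mp_m\sum_{i\in m}\lambda_i(t-1)F_ig_i,\qquad\|Y_t\|\le KL\zeta.$$

Set $\hat x^t=x^t-a_t^2Y_t$, so that $\hat x^1=0$. From (14),

$$\hat x^{t+1}=(I-a_tH)\hat x^t-a_t^3HY_t+(a_t^2-a_{t+1}^2)Y_{t+1}.$$

Since $a_t^2-a_{t+1}^2\le\mu a_t^3/6$, the last two terms have total norm at most $2a_t^3KL^2\zeta$. Then (15) and Lemma 8 give

$$\|\hat x^t\|_H^2\lesssim\frac{K^2\kappa^4\zeta^2}{\mu T^4}.$$

The same bound holds for $\|a_t^2Y_t\|_H^2\le a_t^4K^2L^3\zeta^2$. Thus, $X_t\lesssim\mathcal Z_t$. Since $\chi\kappa^3\le T^2$, Lemma 12 applies and completes the proof. ■

### D.2. Details of Remark 7

Let $\bar z=\sum_mp_mz_m$. By the pathwise argument in Lemma 9, server distillation moves the model by at most

$$2aL\sum_mp_m\|z_m-\bar z\|\le4aL\sum_mp_m\|z_m-z\|\le8a^2L^2\sum_mp_m\rho_m(z).$$

This displacement has $\|\cdot\|_r$ norm at most $64a^3L^2U$. It enters the proofs in two places.

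In (10), it changes the constant $20$ to at most $21$, since $64aL\le1$ for large $c_0$. Hence, Theorem 2 and Lemma 10 still hold.

In (11), it adds to $R_t$ a term whose mean square is at most a constant times

$$a^4L^4\big(W^2+\kappa^2\bar\sigma^2/T\big)\lesssim\mu\mathcal Z_t,$$

by Lemma 10 and (7). Hence, Lemma 11 holds with the same $d_t$ and $N_t$, and the proofs of Theorems 3 and 6 are unchanged. ■
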